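# Strong mixing of heavy-tailed linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for strong mixing of a class of heavy-tailed linear processes $X_i=\sum_{k\ge0}a_k\epsilon_{i-k}$. The innovations have a smooth positive density and regularly varying tails of index $q>2$. The filter is invertible and non-lacunary, and the spectral density is bounded away from zero and infinity. Then $(X_i)$ is strongly mixing if and only if the Gaussian process with the same autocovariances is strongly mixing and $\sum_n\mathbb P(r_n|\epsilon_0|>\sqrt{\log n})<\infty$, where $r_n^2=\sum_{k\ge n}a_k^2$. The mixing coefficient is then the sum of a Gaussian term and the tail of this series, up to constant factors in size and lag. For $|a_k|\asymp k^{-\beta}$, power tails and a transfer function that is continuous and zero-free on the closed disc, the criterion is $\beta\ge1/2+1/q$. In that setting with $1<q\le2$ and $\beta>1$, it is $\beta>1/2+1/q$.

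**Keywords:** strong mixing, heavy tail, MA(∞), Hankel matrix, Efron–Stein inequality

## 1. Introduction

Strong mixing, introduced by Rosenblatt (1956), is the hypothesis of many limit theorems, resampling methods and learning bounds for dependent data; see Rio (2017), Politis and Romano (1994) and Modha and Masry (1996). For a stationary sequence $(X_i)$, let

$$\alpha(n)=\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(X_i,i\le0),\ F\in\sigma(X_i,i\ge n)\big\}.$$

The sequence is strongly mixing if $\alpha(n)\to0$. We ask when this holds for the linear process

$$X_i=\sum_{k\ge0}a_k\epsilon_{i-k},\tag{1}$$

where the $\epsilon_i$ are independent and identically distributed (i.i.d.) with mean $0$ and heavy tails.

For Gaussian innovations the question was settled by Kolmogorov and Rozanov (1960) and Helson and Sarason (1967); see Bradley (2005, Section 7). In particular, a continuous positive spectral density suffices. For other innovations even an AR(1) process can fail to be mixing (Andrews (1984)). Sufficient conditions were obtained by Gorodetskii (1977), Withers (1981) and Pham and Tran (1985); see also Doukhan (1994) and, for nonlinear processes, Heinrichs (2026). If $|a_k|\asymp k^{-\beta}$ and $\epsilon_0$ has $q$ moments, Gorodetskii's condition on the coefficients amounts to $\beta>\max(3/2,1+2/q)$. We know of no published necessary and sufficient condition for heavy-tailed innovations.

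Our starting point is Chen and Wu (2018). Because mixing is hard to verify, they studied empirical processes of (1) directly. They found that tail probabilities consist of an exponential term and a polynomial term in which $q$ and $\beta$ interact. We show that the mixing coefficient itself has such a structure.

Write $A(z)=\sum_{k\ge0}a_kz^k$ and

$$r_n=\Big(\sum_{k\ge n}a_k^2\Big)^{1/2},\qquad \varrho_n=\big\|(a_{n+i+j})_{i,j\ge0}\big\|_{\ell^2\to\ell^2},\qquad \pi_n=\sum_{k\ge n}\mathbb P\big(r_k|\epsilon_0|>\sqrt{\log k}\big).\tag{2}$$

Suppose that $\epsilon_0$ has a smooth positive density and regularly varying tails of index $q>2$, that $A$ and $1/A$ are bounded in the unit disc, and that the coefficients are not lacunary. Theorem 5 states that for large $n$

$$\min\{1,\varrho_n+\pi_{8n}\}\lesssim\alpha(n)\lesssim\varrho_n+\pi_n .\tag{3}$$

Here $\varrho_n$ is the order of $\alpha(n)$ for Gaussian innovations.

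The second term has a simple meaning. An innovation of size $x$ at distance $k$ leaves a trace of Euclidean length $r_k|x|$ in the future observations. This trace can be found among $k$ candidates once its length exceeds a multiple of $\sqrt{\log k}$. By (3), such events are the only obstruction to mixing beyond the Gaussian one.

For algebraic decay and power tails, the critical exponent is

$$\beta=\frac12+\frac1q .$$

When $q>2$ it lies below the boundary $\beta=1$ of absolute summability. When $q<2$ it lies above. For example, $a_k=(k+1)^{-1.1}$ with symmetric $3/2$-stable innovations does not give a strongly mixing process (Theorem 9).

The main difficulty is the upper bound. The classical proofs compare conditional laws of the future in total variation. For $\beta\le1$, however, the shift that the past causes in the future has infinite mean squared length. With Gaussian noise one can bound maximal correlations by a Poincaré inequality (Klartag and Ordentlich (2024)), but heavy-tailed laws satisfy none. We use instead a one-sided Efron–Stein inequality and a dimension-free bound for averages of shifts of a product measure (Lemma 11).

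Section 2 contains the general results, Section 3 treats algebraically decaying coefficients, and Section 4 gives the proofs.

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors, and we put $a_k=0$ for $k<0$. The positive constants $c,C$ may change from line to line. The relation $x_n\lesssim y_n$ means $x_n\le Cy_n$ for large $n$, and $x_n\asymp y_n$ means that the reverse relation holds too.

## 2. Main results

In this section $\mathbb E\epsilon_0^2=1$ and $\sum a_k^2<\infty$. Let $I_0=\{0,1\}$ and $I_m=\{2^m,\dots,2^{m+1}-1\}$ for $m\ge1$, and put

$$s_m=2^{-m/2}\sum_{k\in I_m}|a_k| .$$

We shall use the following assumptions.

- **(S)** (Smoothness) $\epsilon_0$ has a positive, twice continuously differentiable density $f$ with $|f'|+|f''|\le Kf$.
- **(T)** (Heavy tail) $\mathbb P(|\epsilon_0|>x)$ is regularly varying with index $-q$, where $q>2$.
- **(B)** (Positive spectrum) $|A(z)|\ge a_*>0$ for almost every $z$ with $|z|=1$.
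- **(B′)** (Invertibility) $0<a_*\le|A(z)|\le a^*<\infty$ for all $|z|<1$.
- **(D)** (Non-lacunarity) For some $D$ and all large $m$, $(\sum_{k\in I_m}a_k^2)^{1/2}\le D(s_{m-1}+s_m)$.

**Remark 1** Assumption (S) holds for Student $t$ and non-Gaussian symmetric stable densities. It is stronger than the bounded variation condition used in the classical papers. Assumption (D) holds whenever $|a_k|$ is comparable to a nonincreasing sequence, whatever the signs of the $a_k$.

**Remark 2** For every polynomial $Q$ of degree less than $n$, we have $r_n\le\varrho_n\le\operatorname{ess\,sup}_{|z|=1}|A(z)-Q(z)|$. Hence $\varrho_n\to0$ if $A$ is continuous on the closed disc.

Under (B′), Parseval's identity shows that the largest correlation between linear functions of the past and of the future at lag $n$ lies between $\varrho_n/a^*$ and $\varrho_n/a_*$. By Kolmogorov and Rozanov (1960), the Gaussian process with the same autocovariances therefore has mixing coefficients of order $\varrho_n$.

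### 2.1 An upper bound under a moment condition

Let $\Lambda(r)=r^{-1}\log^{1/2}(e+1/r)$, with $\Lambda(0)=\infty$. The first theorem needs neither invertibility nor any regularity of the coefficients.

**Theorem 3** *Assume (S), (B) and $\mathbb E|\epsilon_0|^q<\infty$ for some $q>2$. There exist $c,C>0$, depending only on $K,q,\mathbb E|\epsilon_0|^q$ and $a_*$, such that for all $n\ge1$, $E\in\sigma(\epsilon_i,i\le0)$ and $F\in\sigma(X_i,i\ge n)$,*

$$|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\le C\varrho_n\sqrt{\mathbb P(E)\mathbb P(F)}+3\sum_{k\ge n}\mathbb P\big(|\epsilon_0|>c\Lambda(r_k)\big).\tag{4}$$

*In particular,*

$$\alpha(n)\le C\varrho_n+C\sum_{k\ge n}\frac{r_k^q}{\log^{q/2}(e+1/r_k)} .\tag{5}$$

Inequality (4) has the form of the two-part mixing condition of Bradley and Peligrad (1986). By (5), under the same assumptions, the process is strongly mixing whenever $A$ is continuous on the closed disc and $a_k=O(k^{-1/2-1/q})$.

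### 2.2 Regularly varying innovations

The next result shows that both terms are needed. It does not require a density.

**Theorem 4** *Assume (T) and (B′). There exists $c>0$, depending only on $a^*$ and the law of $\epsilon_0$, such that for all large $n$*

$$\alpha(n)\ge c\min\Big\{1,\ \varrho_n+\sum_{m:\,2^m\ge2n}2^m\,\mathbb P\big(s_m|\epsilon_0|>\sqrt m\big)\Big\}.\tag{6}$$

Under (D) the two bounds meet.

**Theorem 5** *Assume (S), (T), (B′) and (D). Then (3) holds. Consequently $(X_i)$ is strongly mixing if and only if*

$$\varrho_n\to0\qquad\text{and}\qquad\sum_{n\ge2}\mathbb P\big(r_n|\epsilon_0|>\sqrt{\log n}\big)<\infty.\tag{7}$$

By the Borel–Cantelli lemmas, the second condition says that $r_n\epsilon_n/\sqrt{\log n}\to0$ almost surely.

Assumption (D) is used only to show that this condition is necessary, and it cannot be dropped. If the trace of an old innovation is concentrated at one time point, it can be mistaken for a new large innovation.

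**Proposition 6** *Let $\epsilon_0$ have the standardized Student $t_3$ law, and let $A(z)=\prod_{m\ge1}(1+\delta_mz^{k_m})$ with $\delta_m=4^{-2^m}$ and $k_m=\delta_m^{-7/2}$. Then (S), (T) and (B′) hold and the series in (7) diverges, but $(X_i)$ is strongly mixing.*

Theorems 3 and 4 apply to lacunary filters, but we do not obtain an exact criterion for them.

## 3. Algebraically decaying coefficients

We now turn to the polynomial decay considered by Chen and Wu (2018).

- **(P)** (Power laws) $\mathbb P(|\epsilon_0|>x)\sim c_0x^{-q}$ for some $c_0>0$, $|a_k|\asymp k^{-\beta}$, and $A$ is continuous and has no zero on $\{|z|\le1\}$.

**Corollary 7** *Assume (S) and (P) with $q>2$ and $\beta>1/2$. Then $(X_i)$ is strongly mixing if and only if $\beta\ge1/2+1/q$. In that case*

$$\alpha(n)\asymp\varrho_n+\begin{cases}\log^{1-q/2}n,&\beta=1/2+1/q,\\ n^{1-q(\beta-1/2)}\log^{-q/2}n,&\beta>1/2+1/q.\end{cases}$$

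Either term can dominate. If the $a_k$ are positive and $\beta>1$, then $\varrho_n\asymp n^{1-\beta}$, by Remark 2 and by testing the Hankel matrix on a constant vector of length $n$. Thus $\alpha(n)\asymp n^{1-\beta}$ for every $q>2$.

Next let $\varsigma_k=\pm1$ be the Rudin–Shapiro signs, for which $\sup_{|z|\le1}|\sum_{k=1}^N\varsigma_kz^k|\le5\sqrt N$ (Rudin (1959)). Take $a_0=1$ and $a_k=\gamma\varsigma_kk^{-\beta}$ with $\gamma>0$ small. Summation by parts shows that $A$ satisfies the requirements of (P) and that $\varrho_n\asymp n^{1/2-\beta}$. With Gaussian innovations this process is strongly mixing for every $\beta>1/2$. With the innovations of Corollary 7,

$$\alpha(n)\asymp\begin{cases}1,&1/2<\beta<1/2+1/q,\\ \log^{1-q/2}n,&\beta=1/2+1/q,\\ n^{1-q(\beta-1/2)}\log^{-q/2}n,&1/2+1/q<\beta<1/2+1/(q-1),\\ n^{1/2-\beta},&\beta\ge1/2+1/(q-1).\end{cases}$$

**Remark 8** Chen and Wu (2018, Remark 17) discuss the example $\beta=q=4$, where $q$ is the number of moments. The bound of Pham and Tran (1985) quoted there concerns the larger coefficient of absolute regularity, and it gives $\alpha(n)=O(n^{-7/5})$. Under (S) and (B), inequality (5) gives $\alpha(n)=O(n^{-3})$.

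With infinite variance the critical exponent is the same, but it is excluded.

**Theorem 9** *Assume (S) and (P) with $1<q\le2$ and $\beta>1$. Then $(X_i)$ is strongly mixing if and only if $\beta>1/2+1/q$. The "only if" part does not need (S).*

## 4. Proofs

### 4.1 Some useful lemmas

Lemma 10 is a form of the inequality of Efron and Stein (1981) in which only coordinates of moderate size are resampled. Lemma 11(i) is the standard estimate for shifts of product measures; compare Shepp (1965). Lemma 11(ii) is the main tool. It uses the second moment of a mixture of likelihood ratios, as in the theory of sparse signal detection (Ingster (1997)).

**Lemma 10** *Let $\xi=(\xi_j)$ have countably many independent coordinates with laws $\mu_j$, where $\mu_j([-2,2])\ge3/4$. For bounded measurable $g$,*

$$\operatorname{Var}g(\xi)\le\frac43\,\mathbb E\sum_j\mathbf 1_{|\xi_j|\le2}\int\big[g(\xi+(s-\xi_j)e_j)-g(\xi)\big]^2\mu_j(\mathrm ds).$$

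**Proof** Let $V_j$ be the conditional variance of $g(\xi)$ given all coordinates except $\xi_j$. The Efron–Stein inequality gives $\operatorname{Var}g(\xi)\le\sum_j\mathbb EV_j$. Since $V_j$ is independent of $\xi_j$, we have $\mathbb EV_j\le\frac43\mathbb E(\mathbf 1_{|\xi_j|\le2}V_j)$. Finally, $V_j$ is at most the $j$th integral, because a variance is at most the mean squared distance from any fixed number. ∎

**Lemma 11** *Assume (S), and let $\eta\in\mathbb R^d$ have i.i.d. coordinates with density $f$. For bounded measurable $G$, put $\varphi(u)=\mathbb EG(\eta+u)-\mathbb EG(\eta)$.*

*(i) We have $\varphi(u)^2\le(e^{8K^2|u|^2}-1)\operatorname{Var}G(\eta)$. If $0\le G\le1$, then $\varphi(u)^2\le e^{8K^2|u|^2}-1$ also for $d=\infty$.*

*(ii) Let $\nu$ be a finite measure on $\{u:|u|^2\le M\}$, $M\ge1$, such that $\int\langle u,w\rangle^2\nu(\mathrm du)\le\sigma^2|w|^2$ for all $w$. Then, with $C$ depending only on $K$,*

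$$\int\varphi^2\,\mathrm d\nu\le Ce^{CM}\sigma^2\operatorname{Var}G(\eta).$$

**Proof** Let $\ell_s(y)=f(y-s)/f(y)$ and $\psi=-f'/f$. By (S) and Taylor's formula, $|\psi|\le K$ and

$$\ell_s\le e^{K|s|},\qquad|\ell_s-1|\le K|s|e^{K|s|},\qquad|\ell_s-1-s\psi|\le Ks^2e^{K|s|}.\tag{8}$$

Note that $\mathbb E\ell_s(\eta_1)=1$. Using the first bound when $K|s|>1$ and the second otherwise, we get $\mathbb E\ell_s(\eta_1)^2\le e^{8K^2s^2}$. Hence $L_u=\prod_i\ell_{u_i}(\eta_i)$ satisfies

$$\mathbb EL_u=1,\qquad\mathbb EL_u^2\le e^{8K^2|u|^2},\qquad\varphi(u)=\operatorname{Cov}(G(\eta),L_u).$$

This proves (i) for finite $d$. The case $d=\infty$ follows because total variation distance is a supremum over cylinder sets.

For (ii), put $Z=\int\varphi(u)L_u\,\nu(\mathrm du)$. Then $\int\varphi^2\mathrm d\nu=\operatorname{Cov}(G(\eta),Z)$, so it suffices to prove

$$\operatorname{Var}Z\le Ce^{CM}\sigma^2\int\varphi^2\mathrm d\nu.\tag{9}$$

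Let $\mathbb E_i$ denote integration over $\eta_i$, and let $\zeta$ have density $f$ and be independent of $\eta$. The variable $Z-\mathbb E_iZ$ has the same law as

$$\mathbb E_i\int\varphi(u)L_u\,[\ell_{u_i}(\zeta)-1]\,\nu(\mathrm du).$$

Write $\tilde\varphi(u)=\varphi(u)L_u$. The Efron–Stein inequality, Jensen's inequality and (8) give

$$\operatorname{Var}Z\le\mathbb E\sum_i\Big(\int\tilde\varphi\,[\ell_{u_i}(\zeta)-1]\,\mathrm d\nu\Big)^2\le2K^2\,\mathbb E\Big|\int\tilde\varphi\,u\,\mathrm d\nu\Big|^2+2K^2e^{2K\sqrt M}\,\mathbb E\sum_i\Big(\int|\tilde\varphi|\,u_i^2\,\mathrm d\nu\Big)^2 .$$

By duality, $|\int\tilde\varphi\,u\,\mathrm d\nu|^2\le\sigma^2\int\tilde\varphi^2\mathrm d\nu$. By the Cauchy–Schwarz inequality,

$$\sum_i\Big(\int|\tilde\varphi|u_i^2\,\mathrm d\nu\Big)^2\le\sum_i\int u_i^2\,\mathrm d\nu\int\tilde\varphi^2u_i^2\,\mathrm d\nu\le M\sigma^2\int\tilde\varphi^2\mathrm d\nu .$$

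Since $\mathbb E\int\tilde\varphi^2\mathrm d\nu\le e^{8K^2M}\int\varphi^2\mathrm d\nu$, we obtain (9). ∎

**Lemma 12** *Let $E_j$ be independent events with $t=\sum_j\mathbb P(E_j)\le1/8$, and let $E$ be their union. Suppose that $\mathbb P(F)\le1/4$ and $\mathbb P(E_j\setminus F)\le\mathbb P(E_j)/4$ for all $j$. Then $\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)\ge t/3$.*

**Proof** We have $\mathbb P(E)\ge1-e^{-t}\ge15t/16$ and $\mathbb P(E\setminus F)\le t/4$. The difference is therefore at least $\frac34\cdot\frac{15}{16}t-\frac t4\ge\frac t3$. ∎

### 4.2 Proof of Theorem 3

We first write the future as a function of i.i.d. noise shifted by a linear image of the past. We then discard the past innovations that exceed their detection level. Lemma 10 changes one of the remaining innovations at a time, and Lemma 11 bounds the total effect of these changes by an operator norm.

*Step 1: reduction to a shift.* By approximation, we may assume that $E$ depends only on $\xi=(\epsilon_j)_{j\in J}$ for a finite set $J\subset\{0,-1,\dots\}$. Let $\eta=(\epsilon_i)_{i\notin J}$. Let $V\subset\ell^2(\mathbb Z)$ be the closed span of the vectors $v_i=(a_{i-l})_{l\in\mathbb Z}$, $i\ge n$, and let $P_V$ be the orthogonal projection onto $V$.

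By Parseval's identity and (B), $|\sum_it_iv_i|\ge a_*|t|$. Hence $|P_Vx|^2\le a_*^{-2}\sum_{i\ge n}\langle v_i,x\rangle^2$. The restriction $\Gamma:\mathbb R^J\to V$ of $P_V$ therefore satisfies

$$\|\Gamma\|\le\varrho:=\varrho_n/a_*,\qquad|\Gamma e_j|\le d_j:=r_{n-j}/a_*\le\varrho .$$

Let $c_1\in(0,1)$ be a constant to be chosen in Step 3. The left side of (4) never exceeds $\sqrt{\mathbb P(E)\mathbb P(F)}$, so we may assume $\varrho\le c_1/2$.

Let $P_{J^c}$ be the projection onto the coordinates outside $J$, and define

$$H=P_{J^c}(I-\Gamma\Gamma^*)^{-1}\Gamma .$$

Then $\|H\|\le2\varrho$ and $|He_j|\le2d_j$. On $V$ we have $P_VP_{J^c}=I-\Gamma\Gamma^*$, and so $\langle v,Hx\rangle=\langle v,x\rangle$ for $v\in V$ and $x\in\mathbb R^J$. Consequently, for $i\ge n$,

$$X_i=\sum_{l\notin J}a_{i-l}Y_l,\qquad\text{where }Y=\eta+H\xi .$$

By a second approximation, it suffices to treat $\mathbf 1_F=G(Y)$, where $G$ depends on finitely many coordinates. We delete the other rows of $H$, which preserves the bounds on $H$.

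*Step 2: truncation.* Let $t_j=c_1\Lambda(d_j)$, so that $t_j\ge2$. Let $\Omega_0=\{|\xi_j|\le t_j\text{ for all }j\in J\}$ and $\mathbb P_0=\mathbb P(\cdot\mid\Omega_0)$. Under $\mathbb P_0$ the $\xi_j$ are independent. By Chebyshev's inequality, their laws satisfy $\mu_j([-2,2])\ge3/4$ and $\mu_j(\mathrm ds)\le\frac43f(s)\mathrm ds$.

For $m\ge1$ put

$$S_{jm}=\{s:\ m-1\le d_j^2s^2<m\},\qquad\gamma_{jm}=\int_{S_{jm}}(|s|+2)^2\mu_j(\mathrm ds).$$

Clearly $\gamma_{j1}\le C$. If $m\ge2$, then $|s|\ge1/d_j$ on $S_{jm}$, and so $\gamma_{jm}\le Cd_j^{q-2}$. Moreover $\gamma_{jm}=0$ unless $m-1\le d_j^2t_j^2\le3c_1^2\log(1/d_j)$. Thus for all $j$ and $m$,

$$\gamma_{jm}\le\gamma_m:=C\exp\{-(q-2)(m-1)/(3c_1^2)\},\tag{10}$$

where $C$ does not depend on $c_1$.

*Step 3: the variance of the conditional probability.* Let $g(x)=\mathbb EG(\eta+Hx)$, and fix $x$. For each $j$ with $|x_j|\le2$, restrict $\mu_j$ to $S_{jm}$ and take its image under $s\mapsto(s-x_j)He_j$. Let $\nu_m$ be the sum of these images over $j$. It is carried by $\{|u|^2\le16m\}$, and

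$$\int\langle u,w\rangle^2\nu_m(\mathrm du)\le\gamma_m\sum_j\langle He_j,w\rangle^2\le4\varrho^2\gamma_m|w|^2 .$$

Apply Lemma 11(ii) to the indicator $G(\cdot+Hx)$, whose variance is at most $g(x)$, and sum over $m$. This gives

$$\sum_j\mathbf 1_{|x_j|\le2}\int[g(x+(s-x_j)e_j)-g(x)]^2\mu_j(\mathrm ds)\le C\varrho^2g(x)\sum_{m\ge1}e^{Cm}\gamma_m .$$

By (10), we can choose $c_1$ so small that the series converges. Lemma 10 then yields $\operatorname{Var}_{\mathbb P_0}g(\xi)\le C\varrho^2\mathbb P_0(F)$. Hence

$$|\mathbb P_0(E\cap F)-\mathbb P_0(E)\mathbb P_0(F)|=|\operatorname{Cov}_{\mathbb P_0}(\mathbf 1_E,g(\xi))|\le C\varrho\sqrt{\mathbb P_0(E)\mathbb P_0(F)} .$$

Since $\Lambda(r/a_*)\ge c\Lambda(r)$, the probability $\mathbb P(\Omega_0^c)$ is at most the sum in (4). We may assume that it is at most $1/2$, in which case $\mathbb P_0\le2\mathbb P$. On every event, $\mathbb P_0$ and $\mathbb P$ differ by at most $\mathbb P(\Omega_0^c)$. This proves (4), and (5) follows from Markov's inequality. ∎

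### 4.3 Proof of Theorem 4

Fix $2<p<q<p'$, and let $\Psi(u)=\mathbb P(u|\epsilon_0|>1)$. Then $\mathbb E|\epsilon_0|^p<\infty$. Potter's bounds (Bingham et al. (1987, Theorem 1.5.6)) give

$$\Psi(tu)\le Ct^p\Psi(u)\quad(t\le1,\ u\le2a^*),\qquad\Psi(tu)\le Ct^{p'}\Psi(u)\quad(t\ge1,\ u>0).\tag{11}$$

In particular, $\Psi(u)\ge cu^{p'}$ for $u\le1$.

By (B′), $\epsilon_i$ is an $\mathcal L^2$ limit of linear combinations of $X_i,X_{i-1},\dots$. Thus $\sigma(X_i,i\le0)=\sigma(\epsilon_i,i\le0)$ up to null sets. We treat the two terms of (6) separately.

*Part (i): the Gaussian term.* Choose a finitely supported unit vector $t$ such that

$$\sum_{i\ge n}t_iX_i=\lambda S+U,\qquad\varrho_n/2\le\lambda\le a^* .$$

Here $S$ is a linear form in $(\epsilon_l)_{l\le0}$ with variance $1$, and $U$ is a linear form in $(\epsilon_l)_{l\ge1}$ with variance at most $a^{*2}$. Let $S'$ be a copy of $S$, independent of $(S,U)$. Then

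$$8\alpha(n)\ge2\operatorname{Cov}\big(\tanh S,\tanh(\lambda S+U)\big)=\mathbb E\big[(\tanh S-\tanh S')\big(\tanh(\lambda S+U)-\tanh(\lambda S'+U)\big)\big],$$

and the integrand is nonnegative.

Rosenthal's inequality gives $\mathbb E|S|^p\le C$. Since $\mathbb E(S-S')^2=2$, Hölder's inequality gives $\mathbb P(|S-S'|\ge1)\ge c$. Hence, for a large constant $C_1$, the event $\{|S-S'|\ge1,\ |S|+|S'|+|U|\le C_1\}$ has probability at least $c/2$. On this event the integrand is at least a constant times $\lambda$. Therefore $\alpha(n)\ge c\varrho_n$.

*Part (ii): a scan statistic.* Let $m_0$ be the least integer with $2^{m_0}\ge2n$, and fix $m_1\ge m_0$. For $m_0\le m\le m_1$ and $0\le j<2^{m-1}$, define

$$T_{mj}=2^{-m/2}\sum_{k\in I_m}\operatorname{sgn}(a_k)X_{k-j}=\sum_lw_m(l+j)\epsilon_l,\qquad w_m(l)=2^{-m/2}\sum_{k\in I_m}\operatorname{sgn}(a_k)a_{k-l}.$$

These statistics are functions of $(X_i)_{i\ge n}$. We have $w_m(0)=s_m$ and $\sum_lw_m(l)^2\le a^{*2}$. Put

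$$Z=\max_{m,j}\frac{|T_{mj}|}{\sqrt m},\qquad\kappa_l=\max_{m,j}\frac{|w_m(l+j)|}{\sqrt m},\qquad N_-(y)=\sum_{l\le0}\Psi\Big(\frac{\kappa_l}y\Big),\qquad N_+(y)=\sum_{l\ge1}\Psi\Big(\frac{\kappa_l}y\Big).$$

Since $\sum\kappa_l^2<\infty$, the sum $N=N_-+N_+$ tends to $0$ at infinity. Let $y$ be the smallest of $1,2,4,\dots$ with $N(y)\le1/8$. By (11),

$$y=1\quad\text{or}\quad N(y)\ge c.\tag{12}$$

We claim that for a constant $L$ and all large $m_0$, uniformly in $m_1$,

$$\mathbb P\big(Z\le Ly,\ \kappa_l|\epsilon_l|\le y\text{ for all }l\big)\ge3/4.\tag{13}$$

We use truncation as in Nagaev (1979). With probability at least $7/8$, $\kappa_l|\epsilon_l|\le y$ for all $l$. On that event $T_{mj}/(y\sqrt m)=\sum_l\zeta_l$, where

$$\zeta_l=v_l\epsilon_l\mathbf 1_{|v_l\epsilon_l|\le1},\qquad v_l=\frac{w_m(l+j)}{y\sqrt m},\qquad\sum_lv_l^2\le\frac{a^{*2}}m .$$

Let $v_*=\max_l|v_l|$. At least $2^{m-1}$ of the numbers $\kappa_l$ are at least $yv_*$. Thus $2^{m-1}\Psi(v_*)\le1/8$, which gives $v_*\le C2^{-m/p'}$.

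For $\lambda>0$ we have

$$e^{\pm\lambda\zeta_l}\le1\pm\lambda\zeta_l+\lambda^2\zeta_l^2+e^\lambda\mathbf 1_{\lambda|\zeta_l|>1},\qquad|\mathbb E\zeta_l|\le v_l^2 .$$

Take $\lambda=(p-2)m/(2p')$. Since $\log2>1/2$,

$$\log\mathbb Ee^{\pm\lambda\sum_l\zeta_l}\le(\lambda+\lambda^2)a^{*2}/m+Ce^\lambda\lambda^pv_*^{p-2}\le Cm .$$

For a large constant $L$, it follows that $\mathbb P(|\sum_l\zeta_l|>L)\le4^{-m}$. Summing over $j$ and $m\ge m_0\ge3$ proves (13).

Now let $F=\{Z>Ly\}$, and for $l\le0$ let $E_l=\{\kappa_l|\epsilon_l|>(2L+1)y\}$. Let $Z'$ be the value of $Z$ when $\epsilon_l$ is replaced by an independent copy $\epsilon_l'$. Then $Z\ge\kappa_l|\epsilon_l-\epsilon_l'|-Z'$. The event $\{Z'\le Ly,\ \kappa_l|\epsilon_l'|\le y\}$ is independent of $E_l$, has probability at least $3/4$ by (13), and together with $E_l$ implies $F$. Lemma 12 and (11) give

$$\alpha(n)\ge N_-((2L+1)y)/3\ge cN_-(y).\tag{14}$$

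*Part (iii): comparison of $N_+$ and $N_-$.* Let

$$u_m(y)=2^m\Psi\big(s_m/(y\sqrt{m\vee1})\big),\qquad\Sigma=\sum_{m\ge m_0}u_m(1),$$

so that $\Sigma$ is the sum in (6). For $2^{m-2}\le j<2^{m-1}$ we have $\kappa_{-j}\ge s_m/\sqrt m$. Hence

$$N_-(y)\ge\frac14\sum_{m=m_0}^{m_1}u_m(y).\tag{15}$$

Fix $\theta\in(1/p,1/2)$ and put $\delta=p\theta-1>0$. We have $w_m(l)=0$ for $l\ge2^{m+1}$, and for $l\ge1$

$$|w_m(l)|\le2^{-m/2}\sum_{k<2^{m+1}}|a_k|=\sum_{i\le m}2^{-(m-i)/2}s_i\le C\max_{i\le m}2^{-\theta(m-i)}s_i .$$

Since $s_i\le2a^*$, (11) and (15) give

$$N_+(y)\le C\sum_{m=m_0}^{m_1}\sum_{i\le m}2^{-\delta(m-i)}u_i(y)\le CN_-(y)+CR(y),\qquad R(y)=\sum_{i<m_0}2^{-\delta(m_0-i)}u_i(y).\tag{16}$$

Suppose that $\Sigma<\infty$. Then $u_i(1)\to0$, and so $R(y)\le R(1)\to0$ as $n\to\infty$. For large $n$, relations (12), (15) and (16) give

$$N_-(y)\ge c\min\Big\{1,\sum_{m=m_0}^{m_1}u_m(1)\Big\}.$$

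Letting $m_1\to\infty$ in (14), we get $\alpha(n)\ge c\min\{1,\Sigma\}$.

Suppose that $\Sigma=\infty$. Fix a large $n$ and let $m_1\to\infty$. By (11) and (15), $N$ tends to infinity at every fixed argument. Hence $y\to\infty$ and $R(y)\to0$. Now (12), (16) and (14) give $\alpha(n)\ge c$.

Together with Part (i), this proves (6). ∎

### 4.4 Proofs of Theorem 5 and Corollary 7

**Proof of Theorem 5** We keep the notation of Section 4.3. For the upper bound, we may assume that $\pi_2<\infty$. The terms $\Psi(r_k/\sqrt{\log k})$ are nonincreasing, so they are eventually at most $1/k$. Hence $r_k\le k^{-1/(2p')}$ and $\Lambda(r_k)\ge c\sqrt{\log k}/r_k$ for large $k$. Theorem 3, applied with the moment of order $p$, and (11) give $\alpha(n)\lesssim\varrho_n+\pi_n$.

For the lower bound, it suffices by Theorem 4 to show that $\pi_{8n}\le C\Sigma$. By (D), $r_{2^m}^2\le4D^2\sum_{i\ge m-1}s_i^2$ for large $m$. The sums $\sum_{i\ge m-1}(i/m)2^{-(i-m+1)/p'}$ are bounded in $m$. Hence for some $i\ge m-1$,

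$$\frac{r_{2^m}}{\sqrt m}\le C\,2^{(i-m+1)/(2p')}\frac{s_i}{\sqrt i}.$$

Since $2^{m_0+1}<8n$, (11) yields

$$\pi_{8n}\le\sum_{m>m_0}2^m\Psi\Big(\frac{2r_{2^m}}{\sqrt m}\Big)\le C\sum_{m>m_0}\sum_{i\ge m-1}2^{-(i-m)/2}u_i(1)\le C\Sigma .$$

This proves (3), and the criterion (7) follows. ∎

**Proof of Corollary 7** After rescaling, $\mathbb E\epsilon_0^2=1$. Assumption (P) implies (T), (B′), (D) and $\varrho_n\to0$. Since $r_k\asymp k^{1/2-\beta}$, the $k$th term of $\pi_n$ has order $k^{-q(\beta-1/2)}\log^{-q/2}k$. As $q>2$, the series converges exactly when $q(\beta-1/2)\ge1$. In that case $\pi_n$ and $\pi_{8n}$ both have the stated order. ∎

### 4.5 Proofs of Theorem 9 and Proposition 6

In both results $\sum|a_k|<\infty$ and $A$ has no zero on the closed disc. By Wiener's lemma, $1/A(z)=\sum_{k\ge0}b_kz^k$ with $\sum|b_k|<\infty$. Write $\xi_j=\epsilon_{-j}$ for $j\ge0$, and $\eta=(\epsilon_i)_{i\ge1}$. For $i\ge1$ let $Y_i=\sum_{k<i}b_kX_{i-k}$. Then

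$$Y=\eta+W,\qquad W=\sum_{j\ge0}\xi_jh_j,\qquad h_j(i)=\sum_{k<i}b_ka_{i+j-k},\tag{17}$$

where the series converges in each coordinate. The $Y_i$ generate $\sigma(X_i,i\ge1)$. By stationarity and invertibility, $\alpha(n)$ is the mixing coefficient between $\sigma(\xi_j,j\ge n-1)$ and $\sigma(Y)$.

**Proof of Theorem 9** *Sufficiency.* Choose $p\in(1,q)$ with $p(\beta-1/2)>1$. Young's inequality gives $|h_j|\le Cj^{1/2-\beta}$ for $j\ge1$. Since $\ell^2$ has type $p$, the vector $W_n=\sum_{j\ge n-1}\xi_jh_j$ satisfies

$$\mathbb E|W_n|^p\le C\sum_{j\ge n-1}|h_j|^p\to0 .$$

The vector $Y-W_n$ is independent of $(\xi_j)_{j\ge n-1}$. Applying Lemma 11(i) conditionally on $\xi$, we get

$$\alpha(n)\le\mathbb E\min\big\{1,(e^{8K^2|W_n|^2}-1)^{1/2}\big\}\to0 .$$

*Necessity.* Let $1<\beta\le1/2+1/q$, so that $q<2$. Put

$$\|w\|_{(m)}=2^{-m/2}\sum_{i\le2^m}|w(i)|,\qquad\theta_m=2^{m(1/2+1/q-\beta)}\ge1 .$$

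Truncation at level $x$ and Chebyshev's inequality give $\mathbb P(|\sum_jv_j\xi_j|>x)\le Cx^{-q}\sum_j|v_j|^q$. By Minkowski's inequality,

$$\Big(\sum_j|h_j(i)|^q\Big)^{1/q}\le C\sum_{k<i}|b_k|(i-k)^{1/q-\beta}.$$

The weak $\mathcal L^q$ quasi-norm is equivalent to a norm, since $q>1$. Summing over $i\le2^m$ and using $\beta-1/q<1$, we obtain

$$\mathbb P(\|W\|_{(m)}>x)\le C(\theta_m/x)^q.\tag{18}$$

The same bound holds for each $W-\xi_jh_j$.

The sequence $(a_{j+i})_{i\ge1}$ is the convolution of $(a_k)$ with $h_j$. Hence $\sum_{i\le2^m}|a_{j+i}|\le C\sum_{i\le2^m}|h_j(i)|$. For large $m$ and $j\in I_m$, this and (17) give

$$\|h_j\|_{(m)}\ge c\,2^{m(1/2-\beta)},\qquad\max_i|h_j(i)|\le C2^{-m\beta}.\tag{19}$$

Let $\phi(x)=\tanh x-\mathbb E\tanh\epsilon_0$ and $\bar\phi(s)=\mathbb E\phi(\epsilon_0+s)$. The function $\bar\phi$ is increasing and $1$-Lipschitz, with $\bar\phi(0)=0$ and $|\bar\phi(s)|\ge c\min\{1,|s|\}$. For $j\in I_m$ define

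$$T_j=2^{-m/2}\sum_{i\le2^m}\operatorname{sgn}(h_j(i))\phi(Y_i),\qquad M_j(w)=2^{-m/2}\sum_{i\le2^m}\operatorname{sgn}(h_j(i))\bar\phi(w(i)).$$

Then $M_j(0)=0$ and $|M_j(w)-M_j(w')|\le\|w-w'\|_{(m)}$. By Hoeffding's inequality,

$$\mathbb P\big(|T_j-M_j(W)|>4\sqrt m\ \big|\ \xi\big)\le2e^{-8m}.\tag{20}$$

Let $\delta>0$ be small, and put $y_m=\max\{4\sqrt m,(2/\delta)^{1/q}\theta_m\}$. Then $2^{-m/2}y_m\to0$. The numbers $(\theta_m/y_m)^q$ are at most $\delta/2$, and their sum diverges because $q<2$. So for every $m_0$ there is an $m_1$ with

$$\delta/2\le\sum_{m=m_0}^{m_1}(\theta_m/y_m)^q\le\delta .$$

For $m_0\le m\le m_1$ and $j\in I_m$, let $E_j=\{|\xi_j|>Ly_m2^{m(\beta-1/2)}\}$. Let $F$ be the event that $|T_j|>2y_m$ for some such pair $(m,j)$.

All nonzero terms of $M_j(\xi_jh_j)$ have the same sign. By (19), we can choose $L$, independently of $\delta$, so that $|M_j(\xi_jh_j)|\ge5y_m$ on $E_j$ once $m_0$ is large. On $E_j$ we then have

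$$|T_j|\ge5y_m-\|W-\xi_jh_j\|_{(m)}-|T_j-M_j(W)|,$$

and $W-\xi_jh_j$ is independent of $E_j$.

Fix $\delta$ small and then take $m_0$ large. By (18) and (20), $\mathbb P(F)\le1/4$ and $\mathbb P(E_j\setminus F)\le\mathbb P(E_j)/4$. Also $c\delta\le\sum_j\mathbb P(E_j)\le C\delta\le1/8$. For any $n$ we may take $2^{m_0}\ge n$. Lemma 12 then gives $\alpha(n)\ge c\delta/3$ for all $n$. ∎

**Proof of Proposition 6** Assumptions (S), (T) and (B′) are clear. Since $a_{k_m}=\delta_m$, we have $r_k\ge\delta_m$ for $k\le k_m$. The series in (7) is therefore at least $ck_m\delta_m^3\log^{-3/2}k_m$ for every $m$, and so it diverges.

Let $n_m=k_1+\dots+k_m$. By (17), $\sum_ih_j(i)z^{i+j}=A(z)^{-1}\sum_{k>j}a_kz^k$. For $n_{m-1}\le j<k_m$, this function equals

$$1-\prod_{l\ge m}(1+\delta_lz^{k_l})^{-1}=\delta_mz^{k_m}+O(\delta_m^2),$$

uniformly on the disc. Hence $|h_j-\delta_me_{k_m-j}|\le C\delta_m^2$ for these $j$. For the $n_{m-1}$ indices with $k_m\le j<n_m$, we have $|h_j|\le C\delta_m$. Therefore

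$$\sum_{j\ge n_{m_0-1}}\xi_jh_j=W'+W'',\qquad W'=\sum_{m\ge m_0}\delta_m\sum_{n_{m-1}\le j<k_m}\xi_je_{k_m-j},$$

where

$$\mathbb E|W''|^2\le C\sum_{m\ge m_0}(k_m\delta_m^4+n_{m-1}\delta_m^2)\to0\qquad(m_0\to\infty).$$

By Lemma 11(i), $W''$ may be dropped with an error tending to $0$. The $\xi_j$ with $j<n_{m_0-1}$ may be integrated out. It remains to show that $g(\xi)=\mathbb E[G(\eta+W')\mid\xi]$ has variance tending to $0$, uniformly over $0\le G\le1$.

For bounded $\chi$ with $\mathbb E\chi(\epsilon_0)=0$, $|x|\le2$ and $\delta\le1/4$, we have

$$\int\big[\mathbb E\chi(\epsilon_0+\delta(s-x))\big]^2f(s)\,\mathrm ds\le C\delta^2\,\mathbb E\chi(\epsilon_0)^2.\tag{21}$$

To see this, put $u=\delta(s-x)$. The part $|u|\le1$ is bounded by Lemma 11(i). On $|u|>1$ the density of $u$ is at most $C\delta^3f(u)$, and Jensen's inequality and $f*f\le Cf$ bound that part.

Fix $\xi$, and let $\chi_i(t)$ be the mean of $G(\eta+W')-g(\xi)$ when $\eta_i$ is set equal to $t$. By orthogonality, $\sum_i\mathbb E\chi_i(\epsilon_0)^2\le1$. For each $m$, distinct indices $j$ shift distinct coordinates $k_m-j$. Lemma 10 and (21) thus give $\operatorname{Var}g(\xi)\le C\sum_{m\ge m_0}\delta_m^2\to0$. ∎

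## References

D. W. K. Andrews. Non-strong mixing autoregressive processes. *J. Appl. Probab.*, 21:930–934, 1984.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.*, 2:107–144, 2005.

R. C. Bradley and M. Peligrad. Invariance principles under a two-part mixing assumption. *Stochastic Process. Appl.*, 22:271–289, 1986.

L. Chen and W. B. Wu. Concentration inequalities for empirical processes of linear time series. *J. Mach. Learn. Res.*, 18:1–46, 2018.

P. Doukhan. *Mixing: Properties and Examples*. Springer, 1994.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

V. V. Gorodetskii. On the strong mixing property for linear sequences. *Theory Probab. Appl.*, 22:411–413, 1977.

F. Heinrichs. A note on physical dependence and mixing conditions for triangular arrays. arXiv:2602.04250, 2026.

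H. Helson and D. Sarason. Past and future. *Math. Scand.*, 21:5–16, 1967.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69, 1997.

B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 5:204–208, 1960.

D. S. Modha and E. Masry. Minimum complexity regression estimation with weakly dependent observations. *IEEE Trans. Inform. Theory*, 42:2133–2145, 1996.

S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.*, 7:745–789, 1979.

T. D. Pham and L. T. Tran. Some mixing properties of time series models. *Stochastic Process. Appl.*, 19:297–303, 1985.

D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 22:2031–2050, 1994.

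E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

M. Rosenblatt. A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci. USA*, 42:43–47, 1956.

W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10:855–859, 1959.

L. A. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 36:1107–1112, 1965.

C. S. Withers. Conditions for linear processes to be strong-mixing. *Z. Wahrsch. Verw. Gebiete*, 57:477–480, 1981.
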